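# MINIMAX DERIVATIVE ESTIMATION FOR KERNEL CLASSIFICATION AND THE WORST-CASE LIMITS OF DERIVATIVE-INDUCED REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient-based variable selection rests on estimating partial derivatives in a reproducing kernel Hilbert space (RKHS). We determine how accurately this can be done for the conditional class probability, in the worst case over kernels and designs on $[0,1]^p$. The target lies in a fixed RKHS ball, with no source or eigenvalue condition. The feature map is bounded and has bounded $\alpha$-Hölder partial derivatives, $0<\alpha\le1$. The conditional densities of the covariates satisfy an averaged upper bound, which is two-sided if $\alpha>1/2$. For all $n$ and all $p\ge3$, the minimax risk for the largest squared $L^2$ error among the $p$ derivatives has order $\min\{(\log p)/n,n^{-1/2}\}^{\alpha/(1+\alpha)}$, and convex programming attains it. For large $n$ and $p\ge C\log^3n$, the best worst-case risk of derivative-induced regularization with the square loss has the order of the larger of this rate and $n^{-\alpha/(1+2\alpha)}$. At the latter signal strength, the regularized method can also fail to select the correct variables, for the hinge, logistic and square losses, whenever its adaptive weights differ by a factor of at most $n^{1/4}$.

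**Key words and phrases:** Classification, gradient learning, minimax lower bound, reproducing kernel Hilbert space (RKHS), variable selection.

## 1. Introduction

Consider a label $y\in\{-1,1\}$, covariates $\mathbf x=(x_1,\ldots,x_p)^T\in[0,1]^p$, and the conditional probability $\eta(\mathbf x)=P(y=1\mid\mathbf x)$. He, Lv and Wang (2020) call a covariate informative when the corresponding partial derivative of $\eta$ is not almost surely zero. Building on Rosasco et al. (2013), they search for such covariates by adding the empirical norms of the partial derivatives to the objective of a kernel support vector machine (SVM). They argue that in a smooth RKHS a derivative is about as easy to estimate as the function, and that their method is robust to the dimension. However, their bound for the squared derivative norms needs an approximation condition and decays no faster than $p^{1/2}n^{-3/32}$. This leaves open what the best rate is, and whether their estimator can attain it.

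The classical rates for derivatives are due to Stone (1982) and concern a fixed dimension. In that setting, Liu and Li (2023) and Hou and Li (2026) show that differentiating a kernel ridge fit is optimal, or nearly so, for Sobolev-type kernels. For general kernels, one can use convergence in the RKHS norm (Fischer and Steinwart (2020)). He, Wang and Lv (2021) obtain the rate $n^{-(2r-1)/(4r+2)}\log p$ for the squared derivative norms in this way, under a source condition of order $r\in(1/2,1]$. This approach gives no rate when the target is only known to lie in the RKHS. One can also bound the derivative error by the function error, using a reverse Poincaré inequality as in Chernozhukov et al. (2026). With two bounded derivatives, this turns the dimension-free squared error $n^{-1/2}$ for the function into $n^{-1/4}$ for its derivatives.

In this paper, we answer both questions in the worst case over a class of kernels and designs. We impose no source condition. Instead, we require $\alpha$-Hölder derivatives of the feature map and a bound on the one-dimensional conditional densities of the design. For $\alpha=1$, large $n$ and $p\ge C\log^3n$, the largest squared error among the $p$ derivatives has the following worst-case orders.

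| Dimension | Best estimator | Best-tuned regularization (square loss) |
|---|---|---|
| $\log p\le n^{1/3}$ | $\sqrt{(\log p)/n}$ | $n^{-1/3}$ |
| $n^{1/3}\le\log p\le n^{1/2}$ | $\sqrt{(\log p)/n}$ | $\sqrt{(\log p)/n}$ |
| $\log p\ge n^{1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ |

Three conclusions follow. First, the derivatives can be estimated at the familiar dimension-free rate $n^{-1/2}$ of the function, up to a factor $\sqrt{\log p}$. Second, that factor is necessary until $\log p$ reaches $\sqrt n$, after which further covariates cost nothing. Third, derivative-induced regularization misses the optimal rate by a power of $n$ when $p$ is polynomial in $n$, however it is tuned. A corresponding obstruction holds for variable selection, including with the hinge loss.

Section 2 describes the estimators, and Section 3 states the results. Section 4 constructs the least favorable examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

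## 2. Proposed Methodology

### 2.1. Variable selection through derivatives

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,y)$, and let $\rho$ be the law of $\mathbf x$. Write $\|\cdot\|_\rho$ and $\|\cdot\|_n$ for the population and empirical $L^2$ norms. Set
$$f^*=2\eta-1,\qquad g_l^*=\partial_lf^*,\qquad \mathcal A^*=\{l:\|g_l^*\|_\rho>0\}.$$
We call $\|g_l^*\|_\rho^2$ the signal strength of $x_l$.

Let $\mathcal H_K$ be the RKHS of a known kernel $K$. We assume that the feature map $\mathbf x\mapsto K_{\mathbf x}=K(\mathbf x,\cdot)$ is continuously differentiable, so that $\partial_lf(\mathbf x)=\langle f,\partial_lK_{\mathbf x}\rangle_K$ (Zhou (2008)). We also assume $f^*\in\mathcal H_K$. The case $\eta\in\mathcal H_K$ is covered by using the kernel $K+1$. The risk of an estimator $\widetilde g=(\widetilde g_1,\ldots,\widetilde g_p)$ is
$$\mathcal R(\widetilde g)=E\max_{1\le l\le p}\|\widetilde g_l-g_l^*\|_\rho^2 .$$

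### 2.2. Derivative-induced regularization

For a convex loss $L$, the framework of He, Lv and Wang (2020) takes a minimizer $\widehat f$ over $\mathcal H_K$ of
$$\frac1n\sum_{i=1}^nL(y_if(\mathbf x_i))+\lambda_0\|f\|_K^2+\lambda_1\sum_{l=1}^p\pi_l\|\partial_lf\|_n, \tag{2.1}$$
and sets $\widehat g_l=\partial_l\widehat f$. The hinge loss gives their SVM. The square loss $L(t)=(1-t)^2$ gives a weighted form of the estimator of Rosasco et al. (2013), and gives kernel ridge regression when $\lambda_1=0$.

### 2.3. Proposed formulation

A direction in $\mathcal H_K$ with a large derivative should be shrunk little, because its bias is costly. Directions with small derivatives should be discarded if they are numerous, because their variances accumulate. The penalty in (2.1) orders these directions the other way. We therefore choose a separate linear smoother for each derivative. Define
$$\epsilon_n=\min\Big\{\frac{\log(ep)}n,\ \frac1{\sqrt n}\Big\}.$$
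Let $\mathbf y=n^{-1/2}(y_i)_{i\le n}$, and define operators from $\mathcal H_K$ to Euclidean $\mathbb R^n$ by
$$\widehat Sf=n^{-1/2}(f(\mathbf x_i))_{i\le n},\qquad \widehat D_lf=n^{-1/2}(\partial_lf(\mathbf x_i))_{i\le n}.$$
For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ denote the operator and Hilbert–Schmidt norms. If $\log(ep)\le\sqrt n$, we compute
$$A_l=\operatorname*{argmin}_{A\in\mathbb R^{n\times n}}\ \|\widehat D_l-A\widehat S\|^2+\epsilon_n\|A\|_{HS}^2, \tag{2.2}$$
$$\check f_l=\operatorname*{argmin}_{f\in\mathcal H_K}\ \|A_l\mathbf y-\widehat D_lf\|^2+\sqrt{\epsilon_n}\,\|f\|_K^2, \tag{2.3}$$
and set $\check g_l=\partial_l\check f_l$. If $\log(ep)>\sqrt n$, we let $\check g_l$ be the $l$th derivative of the kernel ridge fit with $\lambda_0=n^{-1/2}$. The procedure uses only the sample and the kernel.

Step (2.2) follows the minimax linear approach of Donoho (1994) and Juditsky and Nemirovski (2018); see Hirshberg and Wager (2021) for related balancing weights. For a single quadratic loss over an ellipsoid, Pathak, Wainwright and Xiao (2024) characterize the minimax risk by a variational problem. Our contribution is to obtain explicit rates for derivatives, uniformly over kernels and simultaneously over coordinates.

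### 2.4. Computing algorithm

Let $\mathbf G_l$ be $n^{-1}$ times the Gram matrix of $\partial_lK_{\mathbf x_1},\ldots,\partial_lK_{\mathbf x_n},K_{\mathbf x_1},\ldots,K_{\mathbf x_n}$. The first term of (2.2) is the largest eigenvalue of $(I,-A)\mathbf G_l(I,-A)^T$, so (2.2) is a semidefinite program. The solution of (2.3) is $\widehat D_l^*(\widehat D_l\widehat D_l^*+\sqrt{\epsilon_n}I)^{-1}A_l\mathbf y$. Thus there are $p$ separate convex problems, whose sizes depend only on $n$.

## 3. Statistical Properties

Fix $\alpha\in(0,1]$, $\kappa>0$, $M>0$ and $B\ge2$, and put $\theta=\alpha/(1+\alpha)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\kappa,M,B)$ and may change from line to line.

**Assumption 1.** *We have $\|f^*\|_K\le M$, and $\|K_{\mathbf x}\|_K\le\kappa$ and $\|\partial_lK_{\mathbf x}\|_K\le\kappa$ for all $\mathbf x$ and $l$. If $\mathbf x$ and $\mathbf z$ differ only in coordinate $l$, then $\|\partial_lK_{\mathbf x}-\partial_lK_{\mathbf z}\|_K\le\kappa|x_l-z_l|^\alpha$.*

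The two uniform bounds on the kernel are Assumption 1 of He, Lv and Wang (2020). The Hölder condition holds with $\alpha=1$ for the Gaussian kernel, and with $\alpha=\nu-1$ for the Matérn kernel of smoothness $\nu\in(1,2)$. In both cases, $\kappa$ is free of $p$ if the bandwidth is bounded below.

**Assumption 2.** *Each $x_l$ has a conditional density given the other covariates. Its essential supremum $\overline\rho_l$ and essential infimum $\underline\rho_l$ over $[0,1]$ satisfy $E\overline\rho_l\le B$ if $\alpha\le1/2$, and $E(\overline\rho_l^{\,2}/\underline\rho_l)\le B$ if $\alpha>1/2$.*

Assumption 2 does not require a bounded joint density. Its second form implies its first, and the first allows the density to vanish. Any smoother kernel may also be used with $\alpha=1/2$, which gives $\theta=1/3$ with no lower bound on the density.

Let $\mathcal P$ be the class of models $(K,\rho,f^*)$ satisfying both assumptions.

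**Theorem 1.** *For all $n,p\ge1$ and every model in $\mathcal P$, we have $\mathcal R(\check g)\le C\epsilon_n^\theta$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $\log(ep)\le\sqrt n$, and $\|g_l^*\|_\rho^2\ge4v_n>0$ for all $l\in\mathcal A^*$. Then $\check{\mathcal A}=\{l:\|\check g_l\|_n^2>v_n\}$ satisfies*
$$P(\check{\mathcal A}\ne\mathcal A^*)\le C\epsilon_n^\theta/v_n .$$

The next theorem shows that Theorem 1 is sharp in both $n$ and $p$, even if the design is known.

**Theorem 2.** *Let $p\ge3$.*

*(i) For every $n\ge1$, there are a kernel $K$ and a design $\rho$ such that*
$$\inf_{\widetilde g}\ \sup_{f^*:(K,\rho,f^*)\in\mathcal P}\mathcal R(\widetilde g)\ge c\,\epsilon_n^\theta .$$

*(ii) Let $n\ge4$ and $p'=\min\{p,\lfloor\sqrt n\rfloor\}$. There are $p'$ models in $\mathcal P$ with a common kernel and the uniform design, each having one informative variable of strength at least $c\{(\log p')/n\}^\theta$. Every selection rule is correct with probability at most $(p')^{-1/4}$ in at least one of these models.*

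By part (ii), the signal strength in Corollary 1 has the optimal order when $p$ grows at most polynomially in $n$. The proof of part (i) also works for $\alpha=0$, where it gives a constant lower bound. Hence the two uniform bounds on the kernel alone do not permit uniformly consistent estimation of the derivatives.

We now turn to (2.1). Call a convex loss $L:\mathbb R\to\mathbb R$ *regular* if $L'(0)<0$ and, near the origin, $L$ is either affine or twice continuously differentiable with $L''(0)>0$. The hinge, logistic and square losses are regular.

**Theorem 3.** *Let $L$ be regular, and allow the constants to depend on $L$. Let $n\to\infty$ with $p\ge C\log^3n$. Each of the following statements holds along some sequence of models in $\mathcal P$ with the uniform design. It holds with probability tending to one, simultaneously for all $\lambda_0,\lambda_1,\pi_1,\ldots,\pi_p\ge0$ and all minimizers of (2.1).*

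*(i) For every measurable function $w$ with $|w|\ge1$,*
$$\max_l\|\widehat g_l-wg_l^*\|_\rho^2\ge c\,n^{-\alpha/(1+2\alpha)}.$$

*(ii) We have $\mathcal A^*=\{1,2\}$, and both signal strengths are at least $c\,n^{-\alpha/(1+2\alpha)}$. Nevertheless, if $\max_l\pi_l\le n^{1/4}\min_l\pi_l$, then*
$$\{l:\|\widehat g_l\|_n^2>v\}\ne\mathcal A^*\quad\text{for every }v\in[0,c].$$

The factor $w$ accounts for the chain rule. The unrestricted population minimizer has derivatives $wg_l^*$, with $w=1$ for the square loss and $w=2/(1-f^{*2})$ for the logistic loss. For the hinge loss, that minimizer is a sign function, and part (ii) is the relevant statement.

Because the conclusions hold simultaneously, they cover data-driven and oracle tuning. The bound of He, Lv and Wang (2020) vanishes only if the weights of the noninformative variables have order $n^{\theta_2}$ with $\theta_2<3/16$. Together with weights of order one on $\mathcal A^*$, such weights fall under part (ii). Taking $\lambda_1=0$ covers the thresholded ridge estimator of He, Wang and Lv (2021). In the same models, Corollary 1 gives consistent selection whenever $p$ is polynomial in $n$.

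**Theorem 4.** *Use the square loss in (2.1), with $\lambda_1=0$ and $\lambda_0=\max\{n^{-1/(1+\theta)},\epsilon_n\}$. Then, for every model in $\mathcal P$,*
$$\mathcal R(\widehat g)\le C\lambda_0^\theta=C\max\{n^{-\alpha/(1+2\alpha)},\epsilon_n^\theta\}.$$

Theorems 2(i), 3(i) and 4 together give the exact worst-case rate of the method.

**Corollary 2.** *Let $n$ be large and $p\ge C\log^3n$. For the square loss, the infimum of $\sup_{\mathcal P}\mathcal R(\widehat g)$ over all data-dependent tunings of (2.1) has order $\max\{n^{-\alpha/(1+2\alpha)},\epsilon_n^\theta\}$. This is the minimax order if and only if $\log p$ is at least of order $n^{\alpha/(1+2\alpha)}$.*

In this range, therefore, the derivative penalty does not improve the worst-case order of ridge regression.

## 4. Least Favorable Examples

Each example has a frequency $m\in\mathbb N$, an amplitude $a=m^{-1-\alpha}$, and a finite-dimensional feature map $\Phi$ with $\|\Phi\|\le1$. Suppose that, with an absolute constant $C$,
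$$\|\partial_l\Phi\|\le Cm^{-\alpha},\qquad\|\partial_l^2\Phi\|\le Cm^{1-\alpha}. \tag{4.1}$$
Then $\partial_l\Phi$ changes by at most $2Cm^{-\alpha}\min(1,mt)\le2Ct^\alpha$ when $x_l$ moves by $t$. Hence $\Phi$ satisfies the kernel bounds of Assumption 1 with an absolute constant $\kappa_0$. We take
$$K(\mathbf x,\mathbf z)=(\kappa/\kappa_0)^2\Phi(\mathbf x)^T\Phi(\mathbf z),\qquad c_0=\min\{1/4,M\kappa/\kappa_0\}.$$
For any unit vector $\beta$, the function $f^*=c_0\beta^T\Phi$ then has $\|f^*\|_K\le M$ and $|f^*|\le1/4$.

**Example 1** (many derivatives of a few features). Let $r$ be the largest integer with $r\le\sqrt n$ and $r+2^r\le p$. Then $r\ge1$ and $r\ge n\epsilon_n/4$. Let $u_{r+1},\ldots,u_{r+2^r}$ list the vectors in $\{\pm r^{-1/2}\}^r$. Put $m=\lceil(n/r)^{1/(2+2\alpha)}\rceil$ and
$$\zeta_j=mx_j+\sum_{l=r+1}^{r+2^r}u_{lj}\sin(2\pi mx_l),\qquad\Phi=a(\sin2\pi\zeta_j)_{j\le r}.$$
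We have $\|\Phi\|^2\le ra^2\le r^2/n\le1$, and (4.1) holds because $\|u_l\|=1$. The design has density $\prod_{j\le r}\psi(\zeta_j)$. Here $\psi(t)\propto\exp(\delta\cos2\pi t)$ integrates to one over a period, and $\delta>0$ is a small absolute constant. Under this design, the derivative in $x_l$ reveals $\beta^Tu_l$, so estimating all the derivatives requires estimating all of $\beta$.

**Example 2** (one hidden variable). The design is uniform, $m=\lceil(n/\log p')^{1/(2+2\alpha)}\rceil$, and $\Phi=a(\sin2\pi mx_l)_{l\le p'}$. Then $\|\Phi\|^2\le p'(\log p')/n\le1$, and (4.1) holds.

**Example 3** (one steep signal and many flat directions). The design is uniform. For a constant $D\ge1$, put $m=\lceil Dn^{1/(2+4\alpha)}\rceil$, and choose $N=2^k\in[a^{-2},2a^{-2})$.

Take $k$ disjoint blocks of $Ck^2$ coordinates among $x_4,\ldots,x_p$, and let $Y_j$ be the sum of $x_l-1/2$ over block $j$. By the Berry–Esseen theorem, $P(|Y_j|<1)\le1/(2k)$ for a large absolute constant $C$. For large $n$, this uses at most $C\log^3n$ coordinates.

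Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For $J=\{1,2\}$ or $J=\{1,\ldots,p\}$, define
$$\phi_0=a\,\varphi(2-4x_2)\sin\Big(2\pi m\sum_{l\in J}x_l\Big),\qquad\phi_\sigma=x_3\,\varphi(4x_2-2)\prod_{j=1}^k\varphi(\sigma_jY_j),$$
for $\sigma\in\{\pm1\}^k$. These functions and their derivatives vanish outside the respective disjoint sets
$$U_0=\{x_2<1/2\},\qquad U_\sigma=\{x_2>1/2,\ \sigma_jY_j>0\text{ for all }j\}.$$
Let $\Phi$ collect all $N+1$ functions, and let $f^*=c_0\phi_0$. Condition (4.1) holds for $\phi_0$, and it holds with $1$ in place of $m$ for the vector of the other components. Hence Assumption 1 is satisfied.

## 5. Conclusion

Under Assumptions 1 and 2, we have determined the worst-case rate for estimating all partial derivatives, for every $n$ and every $p\ge3$. For $p\ge C\log^3n$, we have also determined the best worst-case rate of derivative-induced regularization with the square loss. The gap between the two arises because any tuning that keeps a steep, low-amplitude signal also fits noise in many flat directions.

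The kernels in our lower bounds are constructed and depend on $n$. They limit guarantees that are uniform over the class, and a particular kernel may allow faster rates. Our assumptions are not nested with the approximation and source conditions of earlier work, so Theorem 3 does not contradict results proved under those conditions. We have not determined the optimal signal strength for selection when $p$ grows faster than every power of $n$.

## A. Appendix

### A.1. Technical proofs

Write $(u\otimes v)f=\langle v,f\rangle_Ku$, and define
$$\Sigma=E(K_{\mathbf x}\otimes K_{\mathbf x}),\quad\Gamma_l=E(\partial_lK_{\mathbf x}\otimes\partial_lK_{\mathbf x}),\quad\widehat\Sigma=\widehat S^*\widehat S,\quad\widehat\Gamma_l=\widehat D_l^*\widehat D_l .$$
All four operators have trace at most $\kappa^2$. We drop the index $l$ when it is fixed. Let $\xi=(y_i-f^*(\mathbf x_i))_{i\le n}$, and write $|X|_q=(E|X|^q)^{1/q}$. The standard inequalities (C1)–(C3) are stated in Section A.2.

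The first lemma is an interpolation inequality for whole subspaces. Its first case uses a covering argument of the kind used for Glaeser-type inequalities (Ghisi and Gobbino (2013)). Its second case uses the classical Landau–Kolmogorov argument.

**Lemma 1.** *Under Assumptions 1 and 2, every orthogonal projection $Q$ on $\mathcal H_K$ satisfies*
$$\operatorname{tr}(Q\Gamma)\le C\{\operatorname{tr}(Q\Sigma)\}^\theta .$$
*Consequently, $\Gamma\preceq Ct^{\theta-1}(\Sigma+t)$ for every $t>0$.*

**Proof of Lemma 1.** Fix the other coordinates, and regard $h=QK_{\mathbf x}/\kappa$ as a function of $x_l\in[0,1]$. Then $\|h\|\le1$, $\|h'\|\le1$, and $h'$ is $\alpha$-Hölder with constant one. With $s=E\|h(x_l)\|^2$, we must show that $E\|h'(x_l)\|^2\le Cs^\theta$. Integrals below are with respect to Lebesgue measure on $[0,1]$.

*Case $\alpha\le1/2$.* For $\tau>0$, let $F=\{\|h\|\le\tau\|h'\|\}$. For $u=1/2,1/4,\ldots$, let $E_u=\{u<\|h'\|\le2u\}$. Divide $[0,1]$ into equal intervals of length between $\frac12(u/2)^{1/\alpha}$ and $(u/2)^{1/\alpha}$.

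Suppose that one such interval $I$ contains a point of $E_u$, and let $v$ be the unit vector in the direction of $h'$ at that point. On $I$, we have $\langle h',v\rangle\ge u/2$ and $\|h'\|\le5u/2$. On $F\cap E_u\cap I$, we have $|\langle h,v\rangle|\le2\tau u$. This last set therefore has length at most $8\tau$, and
$$\int_{F\cap E_u\cap I}\|h'\|^{1/\alpha}\le8\tau(2u)^{1/\alpha}\le C\tau|I|.$$
The intervals that meet $E_u$ lie in $\{u/2\le\|h'\|\le5u/2\}$, and each point belongs to at most three of these sets. Summing over $I$ and $u$ gives $\int_F\|h'\|^{1/\alpha}\le C\tau$. By Jensen's inequality, $\int_F\|h'\|^2\le C\tau^{2\alpha}$.

Outside $F$, we have $\|h'\|\le\|h\|/\tau$. Hence
$$E\|h'(x_l)\|^2\le C\tau^{2\alpha}E\overline\rho+\tau^{-2}s,$$
and minimizing over $\tau$ gives the bound.

*Case $\alpha>1/2$.* For $\tau\le1/2$,
$$\|h'(t)\|\le\tau^{-1}\{\|h(t)\|+\|h(t\pm\tau)\|\}+\tau^\alpha,$$
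where the sign is positive exactly when $t\le1/2$. Squaring, integrating and optimizing over $\tau$ gives $\int\|h'\|^2\le C(\int\|h\|^2)^\theta$. Since $E(\underline\rho\int\|h\|^2)\le s$, Hölder's inequality yields
$$E\|h'(x_l)\|^2\le CE\Big[\overline\rho\,\underline\rho^{-\theta}\Big(\underline\rho\int\|h\|^2\Big)^\theta\Big]\le C\big\{E(\overline\rho^{\,1+\alpha}\underline\rho^{-\alpha})\big\}^{1-\theta}s^\theta .$$
The last expectation is at most $E(\overline\rho^{\,2}/\underline\rho)\le B$.

The operator bound follows by taking $Q$ of rank one and using $s^\theta\le t^{\theta-1}(s+t)$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, let $\lambda\in(0,1]$ and $G=(\Gamma+\sqrt\lambda)^{1/2}$. There is a bounded operator $T$ on $\mathcal H_K$ such that*
$$\|G(I-T\Sigma)\|^2+\lambda\operatorname{tr}(GT\Sigma T^*G)\le C\lambda^\theta. \tag{A.1}$$

**Proof of Lemma 2.** *Case $\alpha<1$.* Here $\theta<1/2$. Let $P_0$ be the spectral projection of $\Sigma$ on $[0,\lambda]$. For $j\ge1$, let $P_j$ be its spectral projection on $(2^{j-1}\lambda,2^j\lambda]$. Only finitely many of these are nonzero.

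Within the range of $P_j$, let $Q_j$ project onto the leading $k_j=\min\{2^j,\operatorname{rank}P_j\}$ eigenvectors of $P_jG^2P_j$. The number $s_j=\operatorname{tr}(Q_j\Sigma)$ satisfies
$$k_j^2\lambda/2\le s_j\le\min\{4^j\lambda,\kappa^2\}.$$
By Lemma 1,
$$t_j:=\operatorname{tr}(Q_jG^2)\le Cs_j^\theta+k_j\sqrt\lambda\le Cs_j^\theta+\sqrt{2s_j}\le C(4^j\lambda)^\theta .$$
The choice of $Q_j$ gives $\|G(P_j-Q_j)\|^2\le2^{-j}t_j$, and Lemma 1 gives $\|GP_0\|^2\le C\lambda^\theta$.

Set $T=\sum_{j\ge1}Q_j\Sigma^{-1}P_j$. Then
$$I-T\Sigma=P_0+\sum_{j\ge1}(P_j-Q_j),\qquad\lambda T\Sigma T^*\preceq\sum_{j\ge1}2^{1-j}Q_j .$$
Because $I-T\Sigma$ is an orthogonal projection, $\|G(I-T\Sigma)\|^2=\|G(I-T\Sigma)G\|$. The left side of (A.1) is therefore at most
$$C\lambda^\theta+3\sum_{j\ge1}2^{-j}t_j\le C\lambda^\theta\sum_{j\ge0}2^{-(1-2\theta)j}\le C\lambda^\theta .$$

*Case $\alpha=1$.* Let $\mathcal E$ be a linear extension operator from $[0,1]$ to $\mathbb R$ that is bounded on $L^2$ and on the Sobolev spaces $H^1$ and $H^2$ (Stein (1970), Chapter VI). Apply it in the variable $x_l$, and define
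$$\langle f,\widetilde\Gamma g\rangle_K=E\Big[\overline\rho\int_{\mathbb R}(\mathcal Ef)'(\mathcal Eg)'\Big].$$
The operator $\widetilde\Gamma$ is bounded, and $\widetilde\Gamma\succeq\Gamma$. Integration by parts and the Cauchy–Schwarz inequality give
$$|\langle f,\widetilde\Gamma g\rangle_K|\le CE\big[\overline\rho\,\|f\|_{L^2}\|g\|_{H^2}\big]\le C\|f\|_\rho\big\{E\big[(\overline\rho^{\,2}/\underline\rho)\|g\|_{H^2}^2\big]\big\}^{1/2},$$
where the $L^2$ and $H^2$ norms are taken in $x_l$.

Put $\Sigma_\lambda=\Sigma+\lambda$. Since $\|f\|_\rho\le\|\Sigma_\lambda^{1/2}f\|_K$, we obtain
$$\|\Sigma_\lambda^{-1/2}\widetilde\Gamma g\|_K^2\le CE\big[(\overline\rho^{\,2}/\underline\rho)\|g\|_{H^2}^2\big].$$
As $g$ runs through an orthonormal basis of $\mathcal H_K$, Assumption 1 gives $\sum_g\|g\|_{H^2}^2\le3\kappa^2$. For the second derivatives, this follows from Fatou's lemma applied to difference quotients. Thus $\|\Sigma_\lambda^{-1/2}\widetilde\Gamma\|_{HS}^2\le C$.

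Let $Q$ be the spectral projection of $\widetilde\Gamma$ on $(\sqrt\lambda,\infty)$, and set $T=Q\Sigma_\lambda^{-1}$. Then
$$I-T\Sigma=(I-Q)+\lambda T,\qquad\|G(I-Q)\|^2\le2\sqrt\lambda,\qquad QG^2Q\preceq2\lambda^{-1/2}\widetilde\Gamma^2 .$$
Finally,
$$\lambda^2\|GT\|_{HS}^2+\lambda\operatorname{tr}(GT\Sigma T^*G)=\lambda\operatorname{tr}(\Sigma_\lambda^{-1/2}QG^2Q\Sigma_\lambda^{-1/2})\le C\sqrt\lambda .$$
This proves (A.1). ∎

**Proof of Theorem 1.** The case $\log(ep)>\sqrt n$ is contained in Theorem 4, which is proved independently below. Otherwise, put $q=\log(ep)$ and $\lambda=\epsilon_n=q/n$. Fix $l$, and let
$$\Lambda=1+\|\widehat\Gamma-\Gamma\|/\sqrt\lambda .$$
Then $\widehat\Gamma\preceq\Lambda G^2$ and $\Gamma\preceq\Lambda(\widehat\Gamma+\sqrt\lambda)$. Applying (C1) in the Hilbert–Schmidt norm gives $|\Lambda|_{4q}\le C$.

We first bound the minimum value $\mathcal J$ of (2.2). Take $T$ from Lemma 2, and define
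$$V=E\|GTK_{\mathbf x}\|_K^2,\qquad R=\sqrt{V/\lambda},\qquad W(\mathbf x)=TK_{\mathbf x}\,1\{\|GTK_{\mathbf x}\|_K\le R\}.$$
By (A.1), $\lambda V\le C\lambda^\theta$. Consider the matrix $A$ with $i$th column $n^{-1/2}\widehat DW(\mathbf x_i)$. It satisfies $A\widehat S=\widehat D\widehat H$, where $\widehat H=n^{-1}\sum_iW(\mathbf x_i)\otimes K_{\mathbf x_i}$. Therefore
$$\mathcal J\le\Lambda\Big\{\|G(I-\widehat H)\|^2+\frac\lambda n\sum_i\|GW(\mathbf x_i)\|_K^2\Big\}.$$
The truncation error satisfies
$$\|G(T\Sigma-E\widehat H)\|\le\kappa E\big[\|GTK_{\mathbf x}\|_K1\{\|GTK_{\mathbf x}\|_K>R\}\big]\le\kappa\sqrt{\lambda V}.$$
Two applications of (C1) give
$$\big|\,\|G(\widehat H-E\widehat H)\|_{HS}\big|_{8q}\le C(\sqrt{\lambda V}+\lambda R)\le C\sqrt{\lambda V},$$
$$\Big|\frac1n\sum_i\|GW(\mathbf x_i)\|_K^2\Big|_{4q}\le V+C(\sqrt{\lambda R^2V}+\lambda R^2)\le CV .$$
Together with (A.1) and Hölder's inequality, these bounds yield $|\mathcal J|_{2q}\le C\lambda^\theta$.

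Next, write
$$A_l\mathbf y-\widehat Df^*=(A_l\widehat S-\widehat D)f^*+n^{-1/2}A_l\xi .$$
The matrix $A_l$ depends only on the design. By (C2), the conditional $L^{2q}$ norm of $\|A_l\mathbf y-\widehat Df^*\|^2$ given the design is at most $C\mathcal J$.

Let $e=\check f_l-f^*$. The quadratic objective (2.3) at $f^*$ exceeds its nonnegative minimum by exactly $X:=\langle e,(\widehat\Gamma+\sqrt\lambda)e\rangle_K$. Hence
$$X\le\|A_l\mathbf y-\widehat Df^*\|^2+\sqrt\lambda M^2,\qquad|X|_{2q}\le C\lambda^\theta .$$
Since $\|\check g_l-g_l^*\|_\rho^2\le\Lambda X$, this error has $L^q$ norm at most $C\lambda^\theta$. Taking the expected maximum over $l$ costs a factor $p^{1/q}\le\exp(1)$. ∎

**Proof of Corollary 1.** In the same notation, $\|\check g_l-g_l^*\|_n^2\le X$ and
$$(\|g_l^*\|_n-\|g_l^*\|_\rho)^2\le\big|\|g_l^*\|_n^2-\|g_l^*\|_\rho^2\big|\le M^2\Lambda\sqrt\lambda .$$
Thus $E\max_l(\|\check g_l\|_n-\|g_l^*\|_\rho)^2\le C\lambda^\theta$. A selection error forces this maximum to be at least $v_n$, so Markov's inequality gives the result. ∎

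**Proof of Theorem 2.** (i) Use Example 1. Under its design, $(x_l)_{l>r}$ is uniform. The variables $\zeta_j$ modulo one are independent with density $\psi$, and are independent of $(x_l)_{l>r}$.

We first check Assumption 2. For $l\le r$, we have $\overline\rho_l/\underline\rho_l\le e^{2\delta}$, and for $l>r+2^r$ this ratio is one. For each remaining $l$, changing $x_l$ replaces every $\zeta_j$ by $\zeta_j+su_{lj}$, for a common $s$ with $|s|\le2$. By Taylor's formula, the log density changes by at most $\delta(4\pi|\Xi|+8\pi^2)$, where $\Xi=\sum_ju_{lj}\sin2\pi\zeta_j$.

Because $\psi$ is even, Hoeffding's lemma gives $Ee^{t\Xi}\le e^{t^2/2}$. Since $\underline\rho_l\le1$, a small absolute constant $\delta$ ensures
$$E(\overline\rho_l^{\,2}/\underline\rho_l)\le E\big[(\overline\rho_l/\underline\rho_l)^2\big]\le E\exp\{4\delta(4\pi|\Xi|+8\pi^2)\}\le2 .$$

For $\beta\in\{\pm r^{-1/2}\}^r$, let $f_\beta=c_0\beta^T\Phi$, and let $d_H$ denote the Hamming distance. If $d_H(\beta,\beta')=1$, then $|f_\beta-f_{\beta'}|\le2c_0a/\sqrt r\le1/(2\sqrt n)$. The Kullback–Leibler divergence between the two sample laws is thus at most
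$$nE\frac{(f_\beta-f_{\beta'})^2}{1-f_{\beta'}^2}\le\frac13,$$
and their total variation distance is below $1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\max_\beta E_\beta d_H(\widetilde\beta,\beta)\ge r/4$ for every estimator $\widetilde\beta$.

For $r<l\le r+2^r$,
$$\partial_lf_\beta=4\pi^2c_0m^{-\alpha}\cos(2\pi mx_l)\sum_j\beta_ju_{lj}\cos2\pi\zeta_j .$$
The mean of $\cos2\pi\zeta_j$ is a positive absolute constant. By independence and Jensen's inequality,
$$\|\partial_l(f_\beta-f_{\beta'})\|_\rho\ge cm^{-\alpha}|(\beta-\beta')^Tu_l| .$$
Choosing $l$ with $u_l=\beta$ yields
$$\max_l\|\partial_l(f_\beta-f_{\beta'})\|_\rho\ge cm^{-\alpha}d_H(\beta,\beta')/r .$$
Given $\widetilde g$, let $\widetilde\beta$ minimize $\max_l\|\widetilde g_l-\partial_lf_\beta\|_\rho$ over $\beta$. The triangle and Jensen inequalities now give
$$\max_\beta\mathcal R(\widetilde g)\ge cm^{-2\alpha}\ge c(r/n)^\theta\ge c\,\epsilon_n^\theta .$$

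(ii) Use Example 2. Let $P_l$ be the sample law for $f^*=c_0a\sin2\pi mx_l$, and let $P_0$ be the law for $f^*=0$. Under $P_l$, the signal strength is $2\pi^2c_0^2m^{-2\alpha}\ge c\{(\log p')/n\}^\theta$. Moreover,
$$E_0\big[(dP_l/dP_0)^2\big]\le(1+c_0^2a^2)^n\le(p')^{1/2}.$$
For any selection rule $\widetilde{\mathcal A}$, two applications of the Cauchy–Schwarz inequality give
$$\frac1{p'}\sum_{l\le p'}P_l(\widetilde{\mathcal A}=\{l\})\le(p')^{-3/4}\sum_{l\le p'}P_0(\widetilde{\mathcal A}=\{l\})^{1/2}\le(p')^{-1/4}.\qquad∎$$

**Proof of Theorem 3.** Use Example 3, with $J=\{1,\ldots,p\}$ for part (i) and $J=\{1,2\}$ for part (ii). For fixed $D$,
$$a^2m^2\asymp\frac1{na^2}\asymp n^{-\alpha/(1+2\alpha)},\qquad na^4m^2\le D^{-2},\qquad m\ge n^{1/6}. \tag{A.2}$$
On $\{x_2\le1/4\}$, all the derivatives $\partial_l\phi_0$ with $l\in J$ equal $2\pi am\cos(2\pi m\sum_{j\in J}x_j)$. Hence $\|\partial_l\phi_0\|_\rho^2\ge\pi^2a^2m^2/2$ for $l\in J$. It follows that $\mathcal A^*=J$, with the stated signal strengths. In Steps 1–3, the constants do not depend on $D$, and $n$ is large given $D$.

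*Step 1: an event that does not involve the tuning.* Put $Z_\sigma=n^{-1}\sum_iy_i\phi_\sigma(\mathbf x_i)$, including for $\sigma=0$. For $\sigma\ne0$, let
$$V_\sigma=\{x_2\ge3/4,\ x_3\ge1/2,\ \sigma_jY_j\ge1\text{ for all }j\}.$$
Then $\rho(U_\sigma)=1/(2N)$ and $\rho(V_\sigma)\ge1/(16N)$. With probability tending to one, the following hold.

- (a) $\|\phi_0\|_n^2\ge a^2/10$, $|Z_0|\le a^2$, and $\|\partial_l\phi_0\|_n\ge am$ for all $l\in J$.
- (b) For all $\sigma\ne0$, $U_\sigma$ contains at most $n/N$ sample points, and $V_\sigma$ contains at least $n/(32N)$.
- (c) At least $N/24$ indices $\sigma\ne0$ have $Z_\sigma^2\ge1/(256nN)$.

Statement (a) follows from Chebyshev's inequality and $na^2\to\infty$. No union bound over $l$ is needed, because the derivatives coincide on $\{x_2\le1/4\}$. Statement (b) follows from Chernoff's bound, because $n/N$ grows as a power of $n$.

For (c), condition on a design satisfying (b). The $Z_\sigma$ with $\sigma\ne0$ are then independent Rademacher sums, with variances at least $1/(128nN)$. By the Paley–Zygmund inequality, each $Z_\sigma^2$ is at least half its mean with probability at least $1/12$. Since $N\to\infty$, (c) follows.

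We work on this event from now on.

*Step 2: optimality conditions.* Rescale the objective so that $L'(0)=-1$, and absorb constant factors into $\lambda_0$ and $\lambda_1$. By regularity, there are $\gamma\ge0$ and $t_0>0$ such that $\gamma\le L''\le2\gamma$ on a neighborhood of $[-t_0,t_0]$.

Write $\omega_l=\lambda_1\pi_l$ and $f=\sum_\sigma\beta_\sigma\phi_\sigma$. Because the supports are disjoint, (2.1) equals, up to an additive constant,
$$\sum_\sigma\ell_\sigma(\beta_\sigma)+\lambda_0\sum_\sigma\beta_\sigma^2+\sum_l\omega_l\Big(\sum_\sigma\beta_\sigma^2\|\partial_l\phi_\sigma\|_n^2\Big)^{1/2}.$$
Here $\ell_\sigma(t)=n^{-1}\sum_{\mathbf x_i\in U_\sigma}L(ty_i\phi_\sigma(\mathbf x_i))$, so $\ell_\sigma'(0)=-Z_\sigma$.

Let $\widehat\beta$ be a minimizer with $\widehat\beta_0\ne0$. By (a), the penalty terms with $l\in J$ are differentiable at $\widehat\beta$. Stationarity gives
$$Z_\sigma=d_\sigma+\nu_\sigma\widehat\beta_\sigma+z_\sigma,\qquad\nu_\sigma=2\lambda_0+\sum_{l\in J}\omega_l\frac{\|\partial_l\phi_\sigma\|_n^2}{\|\widehat g_l\|_n}. \tag{A.3}$$
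Here $d_\sigma\in\partial\ell_\sigma(\widehat\beta_\sigma)-\ell_\sigma'(0)$, and $z$ is a subgradient of the penalty terms with $l\notin J$. Those terms do not involve $\beta_0$, so $z_0=0$. By (b), $\|\partial_l\phi_\sigma\|_n\le Ca\le am$ for $\sigma\ne0$. Together with (a), this shows that $\nu_\sigma\le\nu_0$.

Put $b=\min\{|\widehat\beta_0|,t_0/a\}$. By convexity, $d_0\widehat\beta_0\ge0$ and $|d_0|\ge\gamma\|\phi_0\|_n^2b$. Thus (A.3) and (a) imply
$$(\gamma a^2/10+\nu_0)\,b\le a^2,\qquad\nu_0|\widehat\beta_0|\le a^2. \tag{A.4}$$
Only $\phi_0$ depends on $x_1$, so $\|\widehat g_1\|_n=|\widehat\beta_0|\,\|\partial_1\phi_0\|_n$. Hence $\omega_1am\le\nu_0|\widehat\beta_0|\le a^2$, that is, $\omega_1\le a/m$.

In part (i), $z=0$. In part (ii), at most $C\log^3n$ of the terms with $l\notin J$ are nonzero functions of $\beta$. Each is Lipschitz with constant at most $Ca\omega_l\le Cn^{1/4}a^2/m$. By (A.2), $a^2/m\le n^{-1/2}m^{-2}\le n^{-5/6}$. In both parts, therefore, $\|z\|^2=o(1/n)$, uniformly over the permitted tunings.

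*Step 3: keeping the signal forces fitted noise.* By (c) and the bound on $z$, at least $N/48$ indices $\sigma\ne0$ satisfy $(Z_\sigma-z_\sigma)^2\ge1/(1024nN)$. For each of them, either $|\widehat\beta_\sigma|>t_0$, or (A.3), (b) and (A.4) give
$$|Z_\sigma-z_\sigma|\le(2\gamma a^2+\nu_0)|\widehat\beta_\sigma|\le20a^2|\widehat\beta_\sigma|/b .$$
Since $N<2a^{-2}$ and $na^4\le1$, both alternatives imply
$$\widehat\beta_\sigma^2\ge c\min\{1,\widehat\beta_0^2/(na^2)\}.$$
On $V_\sigma$, we have $\widehat g_3=\widehat\beta_\sigma$. Hence, for a constant $c_1>0$ that is free of $D$,
$$\big\|\widehat g_3\,1\{x_2>1/2\}\big\|^2\ge c_1\min\Big\{1,\frac{\widehat\beta_0^2}{na^2}\Big\} \tag{A.5}$$
in both $\|\cdot\|_n$ and $\|\cdot\|_\rho$. This inequality is trivial when $\widehat\beta_0=0$, so it holds for every minimizer.

*Step 4: conclusion.* For part (i), take $D=1$. If $|\widehat\beta_0|\le c_0/2$, then $|\widehat g_1-wg_1^*|\ge c_0|\partial_1\phi_0|/2$ everywhere, and the squared error is at least $ca^2m^2$. Otherwise, since $g_3^*=0$ on $\{x_2>1/2\}$, (A.5) gives $\|\widehat g_3-wg_3^*\|_\rho^2\ge c/(na^2)$. By (A.2), both bounds have the required order.

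For part (ii), choose $D$ with $c_1D^2\ge4\pi^2$. By (A.2),
$$\|\widehat g_1\|_n^2\le4\pi^2a^2m^2\widehat\beta_0^2\le c_1\widehat\beta_0^2/(na^2).$$
Thus (A.5) gives $\|\widehat g_3\|_n^2\ge\min\{c_1,\|\widehat g_1\|_n^2\}$. Any threshold $v<c_1$ that retains the informative variable $x_1$ also retains the noninformative variable $x_3$. ∎

**Proof of Theorem 4.** Write $\lambda=\lambda_0$ and $\Lambda_0=\|(\Sigma+\lambda)^{1/2}(\widehat\Sigma+\lambda)^{-1/2}\|^2$. We always have $\Lambda_0\le1+\kappa^2n$. For large $n$, (C3) gives $\Lambda_0\le2$ with probability at least $1-1/n$. Hence $E\Lambda_0\le C$. By Lemma 1, simultaneously for all $l$,
$$\Gamma_l\preceq C\Lambda_0\lambda^{\theta-1}(\widehat\Sigma+\lambda). \tag{A.6}$$
Decompose
$$\widehat f-f^*=-\lambda(\widehat\Sigma+\lambda)^{-1}f^*+F\xi,\qquad F=n^{-1/2}(\widehat\Sigma+\lambda)^{-1}\widehat S^* .$$
By (A.6), each derivative of the first term has squared norm at most $C\Lambda_0\lambda^\theta$. For the second term, condition on the design.

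If $\log(ep)>\sqrt n$, then $\lambda=n^{-1/2}$. In this case, (A.6) gives
$$E\max_l\|\Gamma_l^{1/2}F\xi\|_K^2\le C\Lambda_0\lambda^{\theta-1}\,\frac1n\operatorname{tr}\{\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}\}\le\frac{C\Lambda_0\lambda^{\theta-1}}{n\lambda}=C\Lambda_0\lambda^\theta .$$

Otherwise, $q=\log(ep)\le n\lambda$. Since $FF^*\preceq n^{-1}(\widehat\Sigma+\lambda)^{-1}$, we have
$$\|\Gamma_l^{1/2}F\|_{HS}^2\le\frac{\kappa^2}{n\lambda}\le\kappa^2\lambda^\theta,\qquad q\|\Gamma_l^{1/2}F\|^2\le C\Lambda_0\lambda^\theta .$$
Applying (C2) and $p^{1/q}\le\exp(1)$ bounds the conditional expected maximum by $C(1+\Lambda_0)\lambda^\theta$. Taking expectations over the design completes the proof. ∎

### A.2. Concentration inequalities

The first two inequalities follow by integrating the published tail bounds. The constants in this subsection are absolute.

**(C1)** (Pinelis (1994)). Let $X_1,\ldots,X_n$ be independent and identically distributed in a separable Hilbert space, with $\|X_1\|\le R$. For $q\ge1$,
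$$\Big|\,\big\|n^{-1}\textstyle\sum_iX_i-EX_1\big\|\,\Big|_q\le C\Big(\sqrt{qE\|X_1\|^2/n}+qR/n\Big).$$

**(C2)** (Hsu, Kakade and Zhang (2012)). Let $\xi\in\mathbb R^n$ have independent centered entries bounded by two, and let $A$ be a fixed linear map from $\mathbb R^n$ to a Hilbert space. For $q\ge1$,
$$\big|\,\|A\xi\|^2\big|_q\le C(\|A\|_{HS}^2+q\|A\|^2).$$

**(C3)** (Rudi, Canas and Rosasco (2013)). If $\|K_{\mathbf x}\|_K\le\kappa$, $n\ge2$ and $t\ge C\kappa^2(\log n)/n$, then $\Sigma+t\preceq2(\widehat\Sigma+t)$ with probability at least $1-1/n$.
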